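# The Shortest Fair Tournament: Perfect Sampling from $3n/2$ Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ items have unknown strengths $\mathcal D(1),\dots,\mathcal D(n)$ summing to one, and that $x$ beats $y$ with probability $\mathcal D(x)/(\mathcal D(x)+\mathcal D(y))$. Fotakis, Kalavasis and Tzamos (NeurIPS 2022) showed that the results of such games can be turned into an exact sample from $\mathcal D$. A sampler that chooses who plays whom is a tournament that crowns each item with probability equal to its strength.

We determine the length of the shortest such tournament: in the worst case over $\mathcal D$, an expected $(3/2+o(1))n$ games are necessary and sufficient. The lower bound holds even for samplers with vanishing total variation error. The matching sampler is exact, needs no bound on the ratios of strengths, and plays only $(1+o(1))n$ games when every strength is $o(1)$. Its main ingredient is an exact reduction in which about one defeat per item lets us impose an upper bound on the strengths that we cannot verify. For comparisons of up to $\nu$ items, the optimal constant is $3/(2(\nu-1))$.

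## 1 Introduction

In the Bradley–Terry–Luce model [BT52, Luc59], a distribution $\mathcal D$ over $n$ items is seen only through noisy comparisons. Most work on this model estimates $\mathcal D$ or looks for its strongest items. Fotakis, Kalavasis and Tzamos [FKT22] asked instead for a *perfect sample* from $\mathcal D$, and obtained one when the compared pairs are drawn from a fixed distribution $\mathcal Q$.

A footnote of [FKT22] gives a perfect sampler for three items $a,b,c$. Item $b$ plays both of the others. If it wins twice, it is the output. If it loses exactly once, the item that beat it is the output. Otherwise both games are replayed. This is a tournament format, and it is *fair* in the sense that every player becomes champion with probability proportional to its strength.

The usual knockout, with its $n-1$ games, is far from fair. A player as strong as $n-1$ equal opponents combined should be champion half of the time, yet wins a balanced knockout with probability $1-o(1)$. We study how many additional games fairness requires.

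**Problem Formulation.** We keep the comparisons and the goal of [FKT22], and let the sampler choose the pairs.

**Definition 1 (Tournament Sampler).** Let $\mathcal D$ be an unknown distribution with full support on $[n]$. A *game* between $x$ and $y$ is won by $x$ with probability $\mathcal D(x)/(\mathcal D(x)+\mathcal D(y))$, independently of the past. An *$\epsilon$-sampler* is a randomized algorithm that chooses games adaptively and, for every $\mathcal D$, halts almost surely with an output whose law is within total variation distance $\epsilon$ of $\mathcal D$. It is *perfect* if $\epsilon=0$. Its *cost* is its expected number of games.

> **(Q):** *What is the smallest worst-case cost of a perfect sampler? Can a fair tournament be as short as a knockout?*

| Method | Error | Number of games |
|---|---|---|
| Reweighted Coupling from the Past [FKT22], bounded ratios | $0$ | $\widetilde O(n^2/\lambda(\mathbf Q))$ |
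| Coupling from the Past [FKT22], uniform pairs (Lemma 4) | $0$ | $(n-1)^2$ |
| Learning $\mathcal D$ first [CGK+26] | $\epsilon$ | $O(n\log n/\epsilon^2)$ |
| **Upper bound (Theorem 3)** | $0$ | $3n/2+o(n)$ |
| **Lower bound (Theorem 2)** | $o(1)$ | $3n/2-o(n)$ |

*Table 1: The cost of one sample. Here $\lambda(\mathbf Q)$ is the Fiedler eigenvalue of the pair distribution.*

**Contributions and Techniques.** We answer (Q) up to lower-order terms.

**Informal Theorem 1 (Worst Case).** *The shortest fair tournament has worst-case cost $(3/2+o(1))n$. Allowing an error of $o(1)$ does not change the constant.*

The extra $n/2$ games are needed only when some item holds a constant share of the total strength.

**Informal Theorem 2 (No Dominant Item).** *The same tournament has cost $(1+o(1))n$ whenever $\max_x\mathcal D(x)=o(1)$. No perfect sampler plays fewer than $n-1$ games on any instance.*

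Appendix F extends the results to larger comparisons.

**Technical Overview.** For the lower bound, one item is overwhelmingly strong. On average, about $n/2$ games pass before it is found. It must also play $n-1$ games in expectation, or else the others receive less than their small share of the titles.

The upper bound starts from the observation that sampling is cheap if all strengths are known to be at most a small multiple of that of a suitable reference item. No finite experiment proves such a bound, so we impose it. We run knockouts inside small blocks, and if a block's winner soon loses to the reference, we replace the strengths in that block by capped ones. Reversing the results along a path of the bracket shows that a strong item is rarely capped. The same reversal supplies a coin with which a rarely executed correction cancels the bias exactly.

Running all the knockouts and then sampling would cost $2n$ on the hard instance. To reach $3n/2$, the strong item's games must both eliminate its opponents and measure their strength. Once such an item is found, we therefore stop the knockouts and let it play the remaining blocks. A block that loses is deleted, and the first block that wins is compensated so that the output law is preserved. Finally, an induction over the random order of the blocks shows that the remaining work is at most $n/2+o(n)$, however many strong items there are.

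### 1.1 Related Work

**Exact Sampling.** The closest work is [FKT22]. We use its first algorithm, an instance of Coupling from the Past [PW96], on short lists. The opening of our duel procedure extends its three-item example. As in that paper, what we learn about $\mathcal D$ affects only the cost. General samplers for unknown Markov chains [LW95, PW98] also apply to comparisons, with costs controlled by hitting times up to constant factors or worse. We know of no earlier result on the leading constant in (Q).

**Bernoulli Factories.** A perfect sampler is a multivariate Bernoulli factory [KO94]. Near-optimal costs are known for some functions of one coin [Hub16, Men19]. Our race procedure adapts the Bernoulli race of [DHKN17], and our capping coin is the two-coin algorithm of [GŁR17].

**Tournament Design and Active Ranking.** Winning probabilities in knockouts are studied in [ACK+17], and short formats that favor the best player in [BH06]. We choose our reference item by sequential elimination, as in [FHO+17]. These works do not prescribe the champion's law.

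**Conditional Sampling.** Our oracle is the pair-conditional oracle of [CRS15]. Chierichetti et al. [CGK+26] show that learning all the conditional distributions of $\mathcal D$ from it takes $\Theta(n\log n/\epsilon^2)$ queries.

### 1.2 Notation

We write $w_x=\mathcal D(x)$ for the *weight* of $x$, and $\mathcal D_{\max}=\max_x w_x$. For a positive vector $v$, let $v(S)=\sum_{x\in S}v_x$, and let $\mathcal D^v_S$ be the distribution on $S$ proportional to $v$. A *coin of bias $p$* is a procedure that uses fresh games and returns $1$ with probability $p$. A list may name an item several times. A game between two copies of one item is a free fair coin flip.

We often use rejection sampling in the following form. Suppose an experiment returns each $x\in S$ with probability $c\,v_x$, for some $c>0$, and fails otherwise. Then repeating it, or calling any exact sampler for $\mathcal D^v_S$ after a failure, gives a sample from $\mathcal D^v_S$.

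## 2 A Lower Bound using One Dominant Item

**Theorem 2 (Lower Bound).** *Let $n\ge2$ and $0\le\epsilon\le1$.*

1. *For every $\mathcal D$, a perfect sampler almost surely plays at least $n-1$ games.*
2. *The supremum over $\mathcal D$ of the cost of any $\epsilon$-sampler is at least*
$$\left(\tfrac32-4\sqrt\epsilon\right)(n-1)-\lceil\log_2 n\rceil .$$

The proof is in Appendix B. It counts separately the games that involve the dominant item and those that do not. To match both counts, a sampler must give the dominant item nearly every game after finding it.

## 3 Matching the Lower Bound using Capped Weights

**Theorem 3 (Optimal Perfect Sampling).** *There is a perfect sampler (Algorithm 3) whose cost on every $\mathcal D$ is at most*
$$\Big(1+\min\big\{\tfrac12,\ 4\mathcal D_{\max}\big\}\Big)\,n+O(n^{59/60}).$$
*The implied constant is absolute.*

This section describes the sampler and proves that it is exact. Appendix E bounds its cost. For short lists we use the following lemma, proved in Appendix A.

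**Lemma 4 (Short Lists).** *There is a procedure $\mathrm{CFTP}(P)$ that returns an entry of a list $P$ with probability proportional to its weight, at cost $(|P|-1)^2$.*

By Lemma 4 we may assume $n\ge2^{60}$. Let $q$ be the largest power of two with $q^{60}\le n$, and set
$$k=q^2,\qquad K=q^4,\qquad \theta=\lceil\sqrt n\,\rceil .$$
Partition $[n]$ into $b=\lceil n/k\rceil$ *blocks* of size $k$, except that the last may be smaller. Give each block a knockout bracket of depth at most $\log_2k$.

**Choosing a Reference.** Draw $\lceil n/q^6\rceil$ items independently and uniformly. The first is the incumbent. Each later item plays the incumbent $q$ times, and replaces it upon winning at least $7q/12$ of these games. The last incumbent is the *reference* $r$. Exactness will hold for every $r$.

**Inspecting a Block.** To *inspect* a block, play its bracket. Then let the winner play $r$ until it loses once or has won $\theta$ games. The block receives one of three labels:

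- *light*, if the winner loses one of its first $q$ games against $r$;
- *royal*, if the winner wins all $\theta$ games, in which case we call it a *king*;
- *medium*, otherwise.

Results are stored, so each block is inspected at most once. Inspections use their own games. We may therefore imagine that they are all performed in advance, independently, and paid for when first consulted.

Let $\ell_B(t)$ be the probability that the winner of $B$ loses one of its first $t$ games against $r$. The next lemma is proved in Appendix C.

**Lemma 5 (Reversing a Bracket).** *For $x\in B$ and $1\le t\le\theta$, there is a coin of bias $w_x\ell_B(t)/(kt\,w_r)$ that uses at most $k+t$ games. In particular, $w_x\ell_B(t)\le kt\,w_r$.*

We write $\gamma_x$ for this bias when $t=q$.

**Capped Weights.** Put
$$\Gamma=Kw_r,\qquad \kappa_x=\frac{w_x}{w_x+\Gamma},\qquad \bar w_x=(1-\kappa_x)\,w_x .$$
A coin of bias $\kappa_x$ costs at most $K$ games (Appendix A). Define $\xi_x=\bar w_x$ if the block of $x$ is light, and $\xi_x=w_x$ otherwise. Let $T=\xi([n])$.

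We first sample in proportion to $\xi$. In Lemmas 6–8, the reference, the labels and the kings are fixed arbitrarily.

---

**Algorithm 1: Races and Duels**

$\mathrm{Race}(S,h)$, where all blocks meeting $S$ have been inspected:

1. Let $L$ be the items of $S$ in light blocks, and let $U=S\setminus L$. Let $P$ list the items of $U$, followed by *dummy* entries: $q$ copies of $h$ and $qK$ copies of $r$.
2. Repeat the following round.
   - With probability $q/(|L|+q)$, call $\mathrm{CFTP}(P)$, and return the result if it is not a dummy.
   - With the remaining probability, pick $y\in L$ uniformly. Return $y$ if three tests succeed, stopping at the first failure: (a) $y$ beats $h$; (b) coins of biases $\kappa_y$ and $\kappa_h$ disagree; (c) $\mathrm{CFTP}(P)$ is a dummy.

$\mathrm{Duel}(h,B)$, where $h$ is a king outside the block $B$:

1. Let $h$ play every item of $B$ once. If it wins every game, return $h$.
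2. Inspect $B$. If exactly one item $y$ beat $h$, return $y$ with probability $\xi_y/w_y$.
3. If nothing has been returned, return $\mathrm{Race}(B\cup\{h\},h)$.

---

**Lemma 6 (Races and Duels).** *$\mathrm{Race}(S,h)$ has law $\mathcal D^\xi_S$, and $\mathrm{Duel}(h,B)$ has law $\mathcal D^\xi_{B\cup\{h\}}$.*

*Proof.* Tests (a) and (b) both succeed with probability
$$\frac{w_y}{w_y+w_h}\cdot\frac{\Gamma(w_y+w_h)}{(w_y+\Gamma)(w_h+\Gamma)}=\frac{\bar w_y}{w_h+\Gamma}.\tag{3.1}$$
Test (c) succeeds with probability $q(w_h+\Gamma)/w(P)$. So a round returns each $x\in S$, whether in $L$ or in $U$, with probability
$$\frac{q\,\xi_x}{(|L|+q)\,w(P)}.\tag{3.2}$$
This proves the first claim.

In a duel, line 1 returns $h$ with probability $\pi=\prod_{y\in B}w_h/(w_h+w_y)$. Line 2 returns $y$ with probability $\pi\,\xi_y/w_h$. Since $\xi_h=w_h$, these probabilities are proportional to $\xi$, and line 3 is exact. ∎

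A duel that ends in line 1 is thus valid for $\xi$, although the label of $B$ was never consulted.

---

**Algorithm 2: $\mathrm{Tournament}$**

1. Put the blocks in uniformly random order, and set $S=[n]$.
2. Inspect blocks in order until one is royal, and let $h$ be its king. If none is royal, return $\mathrm{Race}([n],r)$.
3. For each later block $B$ in order, let $y=\mathrm{Duel}(h,B)$.
   - If $y=h$, delete $B$ from $S$ and continue.
   - Otherwise inspect all blocks in $S$. If $\mathrm{Race}(S,h)\in B\cup\{h\}$, return $y$. If not, return $\mathrm{Race}(S\setminus B,h)$.
4. Return $\mathrm{Race}(S,h)$.

---

**Lemma 7 (Deleting the Losers).** *$\mathrm{Tournament}$ has law $\mathcal D^\xi_{[n]}$.*

*Proof.* Fix the order. If there is no king, apply Lemma 6. Otherwise we show by backward induction that, whenever the current set is $S$, the output has law $\mathcal D^\xi_S$. This holds in line 4. In line 3, an item $x\in B$ is returned with probability
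$$\frac{\xi_x}{w_h+\xi(B)}\cdot\frac{w_h+\xi(B)}{\xi(S)}=\frac{\xi_x}{\xi(S)}.$$
In all other cases the output is a fresh sample from $\mathcal D^\xi_{S\setminus B}$, by the induction hypothesis or by Lemma 6. ∎

Inspections and duels together cost $n+o(n)$. What remains are the one or two *final races* called directly in lines 3–4. A final race on a set $S'$ costs about $|S'|\,w_h/\xi(S')$. Let $Y$ be the sum of this quantity over the final races, with $Y=0$ if there is no king. The following lemma, proved in Appendix D, gives the constant $3/2$.

**Lemma 8 (Length of the Final Races).** *We have $\mathbb E[Y]\le n/2+k$ and $\mathbb E[Y]\le4n\,\mathcal D_{\max}/T$.*

**Removing the Caps.** We now pass from $\xi$ back to $w$.

---

**Algorithm 3: Perfect Sampler**

Repeat independent attempts until one produces an output. An attempt is:

1. Choose a new reference, discard all labels, and let $z=\mathrm{Tournament}$.
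2. With probability $q/(q+1)$, output $z$ and stop.
3. Let $B$ be the block of $z$. With probability $1-\bar w_z/\xi_z$, do the following: relabel $B$ as light, keep all other labels, and replace $z$ by a new call to $\mathrm{Tournament}$. If now $z\notin B$, the attempt fails.
4. Output $z$ with probability $\gamma_z$. Otherwise the attempt fails.

---

The probability in line 3 is $0$ if $B$ is light and $\kappa_z$ otherwise, so every step can be implemented.

**Lemma 9 (Removing the Caps).** *Given $r$, an attempt outputs each $x$ with probability $\frac q{q+1}\,w_x\,\mathbb E[1/T]$, where the expectation is over the labels. Hence Algorithm 3 is a perfect sampler.*

*Proof.* Let $B$ be the block of $x$, and let $T_B=T-\xi(B)+\bar w(B)$. Then $T_B$ is independent of the label of $B$, and equals $T$ when $B$ is light. We have $w_x-\bar w_x=\bar w_xw_x/\Gamma$ and $\ell_B(q)\,w_x/\Gamma=\gamma_x/q$. Therefore
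$$\mathbb E\Big[\frac{w_x-\xi_x}{T}\Big]=\ell_B(q)\,(w_x-\bar w_x)\,\mathbb E\Big[\frac1{T_B}\Big]=\frac{\gamma_x}{q}\,\mathbb E\Big[\frac{\bar w_x}{T_B}\Big].\tag{3.3}$$

Condition on the labels and on reaching line 3. By Lemma 7, line 3 keeps $z=x$ with probability $\bar w_x/T$, and relabels $B$ with probability $(T-T_B)/T$. So line 4 is reached with $z=x$ with probability
$$\frac{\bar w_x}{T}+\frac{T-T_B}{T}\cdot\frac{\bar w_x}{T_B}=\frac{\bar w_x}{T_B}.$$
By (3.3), the attempt outputs $x$ with probability
$$\frac q{q+1}\,\mathbb E\Big[\frac{\xi_x}T\Big]+\frac{\gamma_x}{q+1}\,\mathbb E\Big[\frac{\bar w_x}{T_B}\Big]=\frac q{q+1}\,w_x\,\mathbb E\Big[\frac1T\Big].$$
This is proportional to $w_x$, and each attempt succeeds with probability at least $q/(q+1)$. ∎

## 4 Conclusion

In the worst case, a fair tournament is asymptotically one and a half times as long as a knockout. The second-order term remains open: our bounds place it between $-O(\log n)$ and $O(n^{59/60})$. We have not optimized this exponent, and the construction is not practical at small sizes. Is there a simple format with at most $3n/2$ expected games for every $n$? We also do not know whether $3/2$ can be attained by a format in which no player benefits from losing on purpose.

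## A Preliminaries

**Coupling from the Past.** Let $f_1,f_2,\dots$ be i.i.d. random maps of a finite set that preserve a distribution $\mu$. Suppose that $f_1\circ\dots\circ f_t$ is almost surely constant for some $t$. Then its constant value has law $\mu$ [PW96].

*Proof of Lemma 4.* Let $m=|P|$. Following [FKT22], play a uniformly random pair of entries, map both to the winner, and fix all other entries. This random map preserves the distribution proportional to the weights, so the result above applies.

The time until the composition is constant has the same law if the maps are composed in the opposite order. In that order, the image loses one element when both chosen entries lie in it, and otherwise keeps its size. As for Kingman's coalescent [Kin82], the expected time is $\sum_{i=2}^m\binom m2/\binom i2=(m-1)^2$. ∎

**The Capping Coin.** Let $x$ play $r$. If $r$ wins, return $0$. If $x$ wins, return $1$ with probability $1/K$, and otherwise repeat. The odds of $1$ against $0$ are $w_x:Kw_r$, so the bias is $\kappa_x$. Each game ends the procedure with probability at least $1/K$.

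## B The Proof of Theorem 2 (Lower Bound)

The probability of a finite transcript is the product of the probabilities of its game results and a factor that does not depend on $\mathcal D$.

**Part 1.** Suppose that a transcript of positive probability outputs $x$ while some $y\ne x$ is unbeaten. Let the relative weight of $y$ tend to infinity. The probability of the transcript does not decrease, but $\mathcal D(x)\to0$, a contradiction. So every item other than the output loses a game.

**Part 2.** We may assume that $\epsilon>0$, since the case $\epsilon=0$ follows by taking a limit, and that the worst-case cost $C$ is finite. Let $N$ be the number of games, and $N_h$ the number involving $h$.

Let $\Pr_{h,M}$ refer to the instance with weights proportional to $M$ at $h$ and to $1$ elsewhere. Let $\Pr_h$ refer to the limiting oracle, in which $h$ always wins and all other games are fair. By Fatou's lemma as $M\to\infty$,
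$$\mathbb E_h[N]\le C,\qquad \Pr\nolimits_h[\text{output}\ne h]\le\epsilon .$$
Couple a run under $\Pr_h$ with one under $\Pr_{h,M}$ by overturning each win of $h$ independently with probability $1/(M+1)$. The two runs agree until the first overturned game.

*Games with $h$.* The coupling gives
$$\frac{n-1}{M+n-1}-\epsilon\ \le\ \Pr\nolimits_{h,M}[\text{output}\ne h]\ \le\ \epsilon+\frac{\mathbb E_h[N_h]}{M}.$$
Taking $M=(n-1)/\sqrt\epsilon$ yields
$$\mathbb E_h[N_h]\ge(1-3\sqrt\epsilon)(n-1).\tag{B.1}$$

*Games without $h$.* Let $j=\lceil\log_2n\rceil$, and extend every run by letting the output item play $j$ further games. Let $t_h$ be the position of the $j$-th game of $h$ in the extended run, or $\infty$ if there is none. If the output is $h$, the $t_h-j$ earlier games without $h$ belong to the original run. Hence
$$N\ge N_h+(t_h-j)\,\mathbf 1\{\text{output}=h\}.\tag{B.2}$$

Now use the coupling with $M=1$, which is the uniform instance for every $h$. On that instance, $h$ loses one of the first $t$ games with probability at least $(1-2^{-j})\Pr_h[t_h\le t]$. These games have at most $t$ losers. Summing over $h$ gives
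$$\frac1n\sum_h\Pr\nolimits_h[t_h\le t]\le\frac{t}{n(1-2^{-j})}\le\frac t{n-1}.$$
Consequently,
$$\frac1n\sum_h\mathbb E_h\big[t_h\mathbf 1\{\text{output}=h\}\big]\ \ge\ \int_0^\infty\Big(1-\epsilon-\frac t{n-1}\Big)_+dt\ \ge\ \Big(\frac12-\epsilon\Big)(n-1).$$
Average (B.2) over $h$ and use (B.1) to obtain $C\ge(3/2-4\sqrt\epsilon)(n-1)-j$. ∎

## C The Proof of Lemma 5 (Reversing a Bracket)

Let $x$ have depth $e$ in its bracket, so that $2^e\le k$. Condition on the winners $o_1,\dots,o_e$ of the sub-brackets that join the path from $x$ to the root, listed from the bottom.

The results along the path form a sequence with $c_0=x$ and $c_i\in\{c_{i-1},o_i\}$. Write $p=w_{c_e}/(w_{c_e}+w_r)$. The probability that a given sequence occurs and that $c_e$ first loses to $r$ in game $j$ is
$$\prod_{i=1}^e\frac{w_{c_i}}{w_{c_{i-1}}+w_{o_i}}\cdot p^{j-1}\,\frac{w_r}{w_{c_e}+w_r}.$$
Multiplying by $w_x/w_r$ shifts every numerator by one place, and gives
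$$\prod_{i=1}^e\frac{w_{c_{i-1}}}{w_{c_{i-1}}+w_{o_i}}\cdot p^{j}.\tag{C.1}$$
This is the probability that, in fresh games, $c_{i-1}$ beats $o_i$ for every $i$ and $c_e$ beats $r$ a total of $j$ times in a row.

The coin plays the sub-brackets, chooses the sequence and $j\in[t]$ uniformly among the $2^et$ possibilities, and plays these fresh games. If they all go as described, it returns $1$ with probability $2^e/k$. Summing (C.1) over the possibilities and averaging over the $o_i$ shows that its bias is $w_x\ell_B(t)/(kt\,w_r)$. It uses at most $|B|-1+t$ games. ∎

## D The Proof of Lemma 8 (Length of the Final Races)

We may assume that some block is royal. Condition on the identity of the first royal block $B_0$, whose king is $h$.

**Step 1: The cost of stopping.** Suppose that $S$ currently consists of $s$ blocks, and put $d=w_h/\xi(S)\in(0,1]$. If the algorithm now reaches line 4, then $Y\le ksd$. If instead $h$ now loses a duel to $B$, the conditional expectation of $Y$ is at most
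$$ksd+\frac{\xi(S)-\xi(B)-w_h}{\xi(S)}\cdot\frac{ks\,w_h}{\xi(S)-\xi(B)}\ \le\ ks\,d(2-d).\tag{D.1}$$

**Step 2: The order of the blocks.** Put a marker at the end of the order, and read the order cyclically, starting after $B_0$. This gives a uniformly random arrangement of the other $b-1$ blocks and the marker, conditioned on the marker following all the other royal blocks. Line 3 reads this arrangement until a duel is lost or the marker appears.

When $S$ has $s$ blocks, there are $s$ unread objects: the marker and the blocks of $S$ other than $B_0$. Suppose that $j$ of these blocks are royal. Then:

- each unread non-royal block comes next with probability $1/s$;
- if $j=0$, the marker comes next with probability $1/s$;
- if $j\ge1$, the marker cannot come next, and each unread royal block does so with probability $(j+1)/(js)\le2/s$.

**Step 3: The induction.** We claim that, from any state with $s$ blocks, the conditional expectation $v$ of $Y/k$ is at most $(s+1)/2$. For $s=1$ we have $v\le d\le1$.

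For larger $s$, a won duel leads to a state of value at most $s/2$. A duel with $B$ is lost with probability at most $\xi(B)/w_h$. These bounds sum to at most $(1-d)/d$ over the unread blocks. Put $g=\big(d(2-d)-\tfrac12\big)_+$, so that by (D.1) a lost duel has value at most $s/2+sg$.

If $j=0$, we use $g\le d$ to obtain
$$v\le\frac s2+\frac{1-d}{d}\,g+\Big(d-\frac12\Big)\le\frac{s+1}2 .$$
If $j\ge1$, then
$$v\le\frac s2+\frac{2(1-d)}d\,g\le\frac{s+1}2,$$
where the last inequality follows from the identity
$$d-4(1-d)\Big(d(2-d)-\frac12\Big)=(2d-1)^2(2-d)\ge0 .$$
This proves the claim. Taking $s=b$ gives $\mathbb E[Y]\le k(b+1)/2\le n/2+k$.

**Step 4: The second bound.** Let $S$ be the set when the duels end, and let $\Delta=T-\xi(S)$ be the deleted weight. A duel with $B$ deletes expected weight $w_h\xi(B)/(w_h+\xi(B))$, which is $w_h$ times the probability of losing it. At most one duel is lost, so $\mathbb E[\Delta]\le w_h$.

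Since $w_h\le\xi(S)$, we have $w_h/\xi(S)\le(w_h+\Delta)/T$. Step 1, with $n$ in place of $ks$ as the bound on $|S|$, now gives
$$\mathbb E[Y]\le2n\,\mathbb E\big[w_h/\xi(S)\big]\le4n\,w_h/T.\qquad∎$$

## E The Proof of Theorem 3 (Optimal Perfect Sampling)

Exactness is Lemma 9, so it remains to bound the cost. We will use $q^{29}\sqrt n\le n/q$.

**Step 1: A good event.** Rank the items by nonincreasing weight. Let $\sigma$ be the best rank among the items drawn when choosing $r$. Each value of $\sigma$ has probability at most $2/q^6$, so $\mathbb E[1/\sigma]=O(q^{-6}\log n)$.

At least $\sigma$ items have $w_x\ge w_r$, and each of them has $\bar w_x\ge w_r/2$. Thus, for any labels,
$$T\ge\sigma w_r/2.\tag{E.1}$$

Call $x$ *big* if $w_x>2w_r$. Let $\mathcal G$ be the event that:

1. at most $q^7$ items are big;
2. every block without a big item is light;
3. every king has weight at least $w_r\sqrt n/(2q)$.

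By Hoeffding's inequality, except with probability $ne^{-q/72}$, no incumbent is replaced by a lighter challenger, and every challenger more than twice as heavy as the incumbent replaces it. In that case every big item has rank less than $\sigma$. Also, $\Pr[\sigma>q^7]\le e^{-q}$.

A block without a big item fails to be light with probability at most $(2/3)^q$. A block winner of weight $uw_r$, with $u<\sqrt n/(2q)$, becomes a king with probability at most $e^{-\theta/(1+u)}\le e^{-q}$. Altogether, $\Pr[\mathcal G^c]=n^{-\omega(1)}$.

Let $W_{\rm med}$ be the total weight of the medium blocks, and put
$$R=\frac nq+\frac{nq^4}{\sigma}+\frac{q^{18}\,W_{\rm med}}{w_r}.$$
On $\mathcal G$, only the at most $q^9$ items in blocks containing a big item can contribute to $W_{\rm med}$. Given $r$, such an item $x\in B$ contributes at most $w_x\ell_B(\theta)\le k\theta w_r$ in expectation, by Lemma 5. Therefore
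$$\mathbb E[R\,\mathbf 1_{\mathcal G}]=O\Big(\frac nq+\frac{n\log n}{q^2}+q^{29}\sqrt n\Big)=O(n/q).\tag{E.2}$$

In Steps 2–4 we condition on $\sigma$, the reference, the labels and the kings.

**Step 2: The cost of a race.** Put $p_y=w_y/(w_y+w_h)$ and
$$\tau=\frac{w(P)}{q\,\xi(S)}=\frac{w_h+\Gamma}{\xi(S)}+\frac{w(U)}{q\,\xi(S)}.$$
By (3.2), a race has $(|L|+q)\tau$ rounds in expectation. By Wald's identity, its cost is at most
$$\tau|L|+\tau\Big(q+\sum_{y\in L}p_y\Big)\big(2K+|P|^2\big).\tag{E.3}$$
On $\mathcal G$ we have $|U|\le q^9$, so $2K+|P|^2=O(q^{18})$. There are two cases.

*The item $h\in S$ is a king.* Then $\Gamma/w_h\le2q^5/\sqrt n\le1/q$, and so
$$\tau\le\frac{w_h}{\xi(S)}+\frac2q\le2,\qquad \sum_{y\in[n]}p_y\le q^7+\frac{2nw_r}{w_h}=O(q\sqrt n).\tag{E.4}$$
Hence a final race costs at most $|S|\,w_h/\xi(S)+O(n/q)$. A race inside a duel has $|L|\le k$ and costs $O(q^{20})$.

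*There is no king.* Then $h=r$, $S=[n]$ and $w(U)=W_{\rm med}$. By (E.1), $\tau\le2(K+1)/\sigma+1/q$. Moreover $p_y\le\bar w_y/w_r$, so
$$\tau\sum_{y\in L}p_y\le\frac{\tau T}{w_r}\le K+1+\frac{W_{\rm med}}{w_r}.$$
The race therefore costs $O(R)$.

**Step 3: The cost of $\mathrm{Tournament}$ on $\mathcal G$.** Inspecting $B$ takes at most $|B|+q$ games, plus at most $\theta$ if $B$ is not light. Line 1 of a duel takes $|B|$ games.

A block incurs both charges, or reaches lines 2–3 of a duel, only if one of its items beats $h$ in line 1. By (E.4), this happens for $O(q\sqrt n)$ blocks in expectation. Each such block adds $O(q^{20})$ to the cost. So inspections and duels cost at most
$$n+qb+q^7\theta+O(q^{21}\sqrt n)=n+O(n/q).$$
By Step 2 and Lemma 8, the whole call costs at most
$$n+\min\{n/2,\ 4n\mathcal D_{\max}/T\}+O(R).\tag{E.5}$$

**Step 4: The cost outside $\mathcal G$.** Let $\rho$ be the largest value of $w_r/w_h$ over all kings $h$, or $0$ if there are none. Every race has $\tau=O(K(1+\rho))$ and $|P|=O(n)$, and there are at most $n+2$ races. By (E.3), a call to $\mathrm{Tournament}$ always costs $O(n^5(1+\rho))$.

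**Step 5: Taking expectations.** A block winner of weight $uw_r$ becomes a king with probability $(u/(1+u))^\theta\le u^2$. Hence $\mathbb E[\rho^2]\le b$. By Cauchy–Schwarz and Step 4, the event $\mathcal G^c$ contributes $o(1)$ to the cost.

Summing Lemma 9 over $x$ gives $\mathbb E[1/T]\le1+1/q$. By (E.2) and (E.5), the first call in an attempt therefore costs at most
$$\big(1+\min\{\tfrac12,4\mathcal D_{\max}\}\big)n+O(n/q).$$

Line 3 of Algorithm 3 is reached with probability $1/(q+1)$, independently of everything before it. Relabeling a block as light preserves $\mathcal G$, and increases neither $R$ nor $\rho$. So the second call costs at most $3n/2+O(R)$ on $\mathcal G$, and always obeys the bound of Step 4. Its contribution is $O(n/q)$. Choosing $r$ and flipping the remaining coins also cost $O(n/q)$.

The attempts are i.i.d., and their expected number is at most $1+1/q$. Wald's identity and $n/q=O(n^{59/60})$ complete the proof. ∎

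## F Tournaments with Larger Comparisons

Fix $\nu\ge2$. A game may now involve any set $S$ with $2\le|S|\le\nu$, and its winner has law $\mathcal D^w_S$. Implied constants in this section depend on $\nu$.

**Theorem 10 (Comparisons of Size $\nu$).** *The optimal worst-case cost of a perfect sampler is $\frac{3n}{2(\nu-1)}+O(n^{59/60})$.*

*Proof.* **Lower bound.** Two estimates in Appendix B change. A win of $h$ is overturned with probability at most $(\nu-1)/M$, so the bound (B.1) is divided by $\nu-1$. On the uniform instance, a win is still overturned with probability at least $1/2$, but $t$ games have up to $(\nu-1)t$ losers. So the integral is also divided by $\nu-1$. The resulting bound is $\frac{3(n-1)}{2(\nu-1)}-\lceil\log_2n\rceil$.

**Brackets.** Take $q$ to be the largest power of $\nu$ with $q^{60}\le n$, and set $K=(\nu-1)q^4$. Use $\nu$-ary brackets of depth at most $\log_\nu k$, which take at most $(k-1)/(\nu-1)$ games. Lemma 5 holds with each $o_i$ replaced by the set of opponents at that level. The numerators shift as before, and there are still at most $k$ sequences.

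**Teams.** Split each block $B$ into $\lceil|B|/(\nu-1)\rceil$ *teams* of at most $\nu-1$ items, so that a team can meet one further item in a single game. If that item already belongs to the team, simulate the game by Lemma 4 at constant cost. For $x$ in a team $A$, define
$$\kappa_A=\frac{w(A)}{w(A)+\Gamma},\qquad \bar w_x=(1-\kappa_A)\,w_x .$$
The capping coin now plays $A$ against $r$. The algorithms change in three places.

- In a race, $L$ is the set of teams in light blocks. Test (a) plays a uniform team $A$ against $h$, and succeeds if the winner $y$ is from $A$. Test (b) uses $\kappa_A$ and $\kappa_h$. Identity (3.1) holds with $w(A)$ replacing $w_y$ in the three sums containing it, so (3.2) is unchanged.
- In a duel, $h$ meets each team once. If $\pi$ is the probability that it wins every game, then its only defeat is by $y$ with probability $\pi w_y/w_h$, as before.
- In Algorithm 3, replace $\gamma_z$ by $\frac1{\nu-1}\sum_{y\in A}\gamma_y$, where $A$ is the team of $z$. This is a mixture of available coins. Since $w_x-\bar w_x=\bar w_x\,w(A)/\Gamma$, identity (3.3) holds with this coin.

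Lemmas 6–9 follow with the same proofs.

**Cost.** At least $\sigma/\nu$ teams have weight at least $w_r$, so (E.1) loses only a factor $\nu$. In (E.3), $p_y$ becomes $p_A=w(A)/(w(A)+w_h)$. This satisfies $p_A\le\sum_{y\in A}p_y$, and also $p_A\le\bar w(A)/w_r$ when $h=r$. All error terms in Appendix E therefore keep their orders.

A union $S$ of blocks contains at most $|S|/(\nu-1)+b$ teams. Hence both leading terms, $n$ and $Y$, are divided by $\nu-1$, and the cost is at most
$$\big(1+\min\{\tfrac12,4\mathcal D_{\max}\}\big)\frac n{\nu-1}+O(n^{59/60}).\qquad∎$$
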